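\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\ba}{\boldsymbol{a}}

\begin{document}

\title{Quantized Federated Learning over Wireless Networks:\\ A Short Convergence Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Choosing precision levels for federated learning (FL) calls for a convergence bound that covers quantization in both local training and transmission. Kim, Saad, Mozaffari, and Debbah stated such a bound and based an energy-efficient design on it. In this paper, a short and self-contained proof of their bound, with the same constants, is given. Each local iteration is handled by one inequality at the next averaged iterate, while drift, device sampling, and uplink quantization are all controlled by one displacement estimate. The original statement omits a condition on the initial model, and an example shows that it can fail as a result. The bound is therefore proved for every initial model with an explicit transient term. This term is zero under the omitted condition, and it can always be dropped after sufficiently many rounds.
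\end{abstract}

\section{Introduction}
In federated learning (FL), devices train a common model by running stochastic gradient descent (SGD) locally and sending their updates to a base station (BS) \cite{McMahan}. Rounding the weights and the updates to a few bits saves energy, but it also perturbs the iteration. The main theorem of \cite{Kim}, Theorem~1 there, quantifies this effect. It bounds the optimality gap after $T$ rounds by an $\mathcal{O}(1/T)$ term plus a floor set by the training precision. Since the design in \cite{Kim} optimizes this expression, its constants matter as well as its order.

Convergence without quantization is well studied \cite{Stich,Li,Qu,Scaffold,Guide}. The work in \cite{Stich} followed a virtual average of the local models and bounded their drift by the distance traveled since the last aggregation. The authors in \cite{Li} extended this approach to non-iid data and device sampling, using a heterogeneity constant $\Gamma$. In \cite{Qu}, $\Gamma$ was removed and the sampling error was charged only once per round. The work in \cite{Scaffold} combined smoothness and strong convexity into a three-point inequality. For convex losses, \cite{Guide} applied such an inequality at the next averaged iterate, as is done for inexact gradient methods \cite{DGN}. However, these results do not give the quantization terms of \cite{Kim}.

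Quantization was considered in \cite{HaoLi,FedPAQ,Zheng,Roth}. The authors in \cite{HaoLi} derived accuracy floors for centralized training with rounded weights, and the works in \cite{FedPAQ,Zheng} analyzed quantized transmission. The proof in \cite{Kim} adapts the one-step expansion of \cite{Li} and imports four further results from \cite{Li,Zheng}. Recently, \cite{Roth} extended the model to split learning and reported a refined bound. That bound is not used or examined here.

This paper contributes a proof of the bound of \cite{Kim} that needs no outside lemma. In particular:
\begin{itemize}
\item We carry the next-iterate argument of \cite{Guide,DGN} over to rounded weights. Rounding and drift merge into a single variance, whose coefficient gives the floor of \cite{Kim} directly. The squared gradient cancels, so local minima and $\Gamma$ never enter.
\item We add the variance of the pending aggregation to the squared error. This potential obeys the usual scalar recursion of SGD, and aggregation does not increase it.
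\item We identify the initial condition missing from the original statement, show that it cannot simply be omitted, and cover arbitrary initial models.
\end{itemize}

Section~\ref{sec:model} fixes the model, and Section~\ref{sec:result} states the theorem. Section~\ref{sec:example} contains the example and a comparison of the proofs, and Section~\ref{sec:conclusion} concludes. The whole proof of the theorem is in the Appendix.

\section{System Model}\label{sec:model}
A BS serves $N$ devices with local losses $F_k:\mathbb{R}^d\to\mathbb{R}$ and weights $p_k\ge0$ that sum to one. The goal is to find the minimizer $\bw^*$ of $F=\sum_k p_kF_k$. No similarity between the local datasets is required.

\subsection{Quantized Neural Networks}
A quantized neural network (QNN) stores full-precision weights and evaluates gradients at a rounded copy of them. The $b$-bit quantizer $Q_b$ acts on each coordinate. It maps $2^{1-b}(j+\theta)$, where $j\in\mathbb{Z}$ and $0\le\theta<1$, to $2^{1-b}(j+X)$, where $X$ is a Bernoulli variable with mean $\theta$. Training uses $Q_n$. For transmission, a vector is normalized, rounded to $m$ bits, and rescaled:
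\[
C(\bv)=\|\bv\|\,Q_m(\bv/\|\bv\|),\qquad C(\boldsymbol{0})=\boldsymbol{0}.
\]
Every use of $Q_n$ or $C$ draws fresh randomness. We need only the following standard facts.

\begin{lemma}\label{lem:Q}
For every $\bv\in\mathbb{R}^d$, we have $\E Q_b(\bv)=\E C(\bv)=\bv$ and
\[
\E\|Q_b(\bv)-\bv\|^2\le d\,4^{-b},\qquad \E\|C(\bv)\|^2\le(1+d\,4^{-m})\|\bv\|^2 .
\]
\end{lemma}
\begin{proof}
Each rounded coordinate is unbiased and has variance $4^{1-b}\theta(1-\theta)\le4^{-b}$. Sum over the coordinates. For $C$, rescale and add the squared mean.
\end{proof}

\subsection{FL Model}
Let $\bw_0$ be a fixed initial model. Round $r\ge0$ consists of the $I$ local iterations $t=s,\dots,s+I-1$, where $s=rI$. Device $k$ starts from $\bu^k_s=\bw_r$ and computes
\begin{equation}\label{eq:local}
\by^k_t=Q_n(\bu^k_t),\qquad \bg^k_t=\nabla F_k(\by^k_t,\xi^k_t),\qquad \bu^k_{t+1}=\bu^k_t-\eta_t\bg^k_t ,
\end{equation}
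where $\xi^k_t$ is a fresh data sample. Given the past and all the $\by^k_t$, the stochastic gradients $\bg^k_t$ are independent with means $\nabla F_k(\by^k_t)$. Independently of the training, the BS draws devices $k_1,\dots,k_K$ with replacement from the distribution $(p_k)$. If this distribution is uniform, it may also draw without replacement. It then sets
\begin{equation}\label{eq:global}
\bw_{r+1}=\bw_r+\frac1K\sum_{i=1}^K C\big(\bu^{k_i}_{s+I}-\bw_r\big).
\end{equation}
Only the drawn devices have to run \eqref{eq:local}, but we define it for all devices.

This is the iteration analyzed in the appendix of \cite{Kim}, with the sampling schemes of \cite{Li,Zheng} written out. As in that appendix, the learning rate is indexed by local iterations, the stochastic gradients are unbiased, and clipping is not modeled.

\section{Convergence of Federated QNN}\label{sec:result}
We use the hypotheses of \cite{Kim}. The moment bounds are needed only at the points where gradients are evaluated.

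\begin{assumption}\label{as:1}
There are constants $0<\mu\le L$, $\sigma_k\ge0$, and $G>0$ such that, for every $k$:
\begin{itemize}
\item For all $\bv$ and $\by$,
\begin{equation}\label{eq:sandwich}
\frac\mu2\|\bv-\by\|^2\le F_k(\bv)-F_k(\by)-\langle\nabla F_k(\by),\bv-\by\rangle\le\frac L2\|\bv-\by\|^2 .
\end{equation}
\item For all $t$, we have $\E\|\bg^k_t-\nabla F_k(\by^k_t)\|^2\le\sigma_k^2$ and $\E\|\bg^k_t\|^2\le G^2$.
\end{itemize}
\end{assumption}

Write $\sigma^2=\sum_kp_k^2\sigma_k^2$, $\Gamma=\sum_kp_k(F_k(\bw^*)-\min F_k)\ge0$, and $\nu=(1+d\,4^{-m})G^2/K$.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:1} hold, and let $\eta_t=\min\{\beta/(t+\gamma),1/\rho\}$ with $\beta>1/\mu$, $\gamma\ge0$, and $\rho\ge2L$, where $\beta/0=\infty$. Then, for every $T\ge1$,
\begin{equation}\label{eq:main}
\E F(\bw_T)-F(\bw^*)\le\frac{L\beta}{2(\beta\mu-1)}\left[\frac{\beta\psi_2}{TI+\gamma}+\psi_1\right]+\frac{LR}{2}\prod_{t=0}^{TI-1}(1-\mu\eta_t),
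\end{equation}
where
\begin{gather}
\psi_1=\frac{d(\rho-\mu)}{2^{2n}},\qquad
\psi_2=\sigma^2+4(I-1)^2G^2+\frac{4dIG^2}{K2^{2m}}+\frac{4I^2G^2}{K}+4L\Gamma,\label{eq:psi}\\
R=\max\Big\{0,\ \|\bw_0-\bw^*\|^2-\frac{\beta}{\beta\mu-1}(\psi_1+\eta_0\psi_2)\Big\}.\nonumber
\end{gather}
More generally, $\psi_1$ and $\psi_2$ may be any numbers that satisfy
\begin{equation}\label{eq:psimin}
\psi_1\ge d(2L-\mu)4^{-n},\qquad \psi_2\ge\sigma^2+4(I-1)^2G^2+(4I-3)\nu .
\end{equation}
\end{theorem}
\begin{proof}
The proof is given in the Appendix.
\end{proof}

The inequality in \cite[Theorem~1]{Kim} is \eqref{eq:main} without its last term, stated for ``$\rho\gg1$''. Our condition $\rho\ge2L$ gives $\eta_t\le1/(2L)$, which the proof in \cite{Kim} also uses. We next recover that inequality exactly.

\begin{corollary}\label{cor:1}
In the setting of Theorem~\ref{thm:main} with the constants \eqref{eq:psi}, inequality \eqref{eq:main} holds without its last term in each of the following cases:
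\begin{enumerate}
\item for every $T\ge1$, if $\|\bw_0-\bw^*\|^2\le\frac{\beta}{\beta\mu-1}(\psi_1+\eta_0\psi_2)$;
\item for every $T\ge1$, if $\rho$ is sufficiently large, namely $\rho\ge\mu+4^n\mu\|\bw_0-\bw^*\|^2/d$;
\item for all sufficiently large $T$, with no condition on $\bw_0$ and no further condition on $\rho$.
\end{enumerate}
\end{corollary}
\begin{proof}
In the first two cases, $R=0$. For the third, apply Theorem~\ref{thm:main} with $\psi_2-3\nu$ in place of $\psi_2$, which \eqref{eq:psimin} permits. This saves a positive multiple of $1/(TI+\gamma)$. The product in \eqref{eq:main} is at most $\exp(-\mu\sum_{t<TI}\eta_t)=\mathcal{O}(T^{-\beta\mu})=o(1/T)$.
\end{proof}

The first case supplies the base case that the induction in \cite{Kim} leaves unchecked. The second is the literal reading of ``$\rho\gg1$'', although the floor is then no smaller than the initial gap. From \eqref{eq:psimin}, we also see that $\Gamma$ can be dropped and that the floor need not grow with $\rho$.

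\section{Example and Analysis}\label{sec:example}
We first show that the last term of \eqref{eq:main} cannot be deleted in general. Take $N=K=I=d=1$, $F(w)=w^2/2$ with exact gradients, $w_0=1/2$, $\beta=2$, and any $\gamma\ge0$ and $m\ge1$. Let $n\ge9$, $\rho=2^n$, and $T=2^{n-1}$. In one dimension $C$ is the identity, so
\[
w_{t+1}=(1-\eta_t)w_t+\eta_t\big(w_t-Q_n(w_t)\big).
\]
By induction $|w_t|\le1/2$, and hence $|Q_n(w_t)|\le1/2$. Assumption~\ref{as:1} thus holds with $L=\mu=1$, $\sigma_1=0$, and $G=1/2$. Since $\Gamma=0$, $\psi_1\le2^{-n}$, and $\psi_2\le2$, the first term on the right of \eqref{eq:main} is at most $9\cdot2^{-n}<1/32$. On the other hand,
\[
\E w_T=\frac12\prod_{t<T}(1-\eta_t)\ge\frac12\Big(1-\frac T\rho\Big)=\frac14,
\qquad\text{so}\qquad \E F(w_T)-F(w^*)\ge\frac1{32}.
\]
Therefore, no lower bound on $\rho$ that is independent of $n$ makes the original inequality true for all $T$.

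We now compare the two proofs. The argument in \cite{Kim} uses three averaged sequences and splits the error into twelve labeled terms. It bounds squared gradients by local optimality gaps, which must then be recombined through $\Gamma$. Its drift bound and final induction come from \cite{Li}, and its sampling and uplink bounds come from \cite{Zheng}. The proof below uses one averaged sequence and no local optimality gaps, and its three error bounds are immediate from \eqref{eq:move}. It also avoids two side conditions used in \cite{Kim}. One is $\eta_t\le2\eta_{t+I}$. The other is $\rho\eta_t\ge1$, which fails as soon as the learning rate falls below $1/\rho$.

\section{Conclusion}\label{sec:conclusion}
We have given a short proof of the convergence bound of \cite{Kim} for FL with quantized training and transmission, and we have supplied its missing dependence on the initial model. The original expression is valid in every round under the initial condition of Corollary~\ref{cor:1}, and in all sufficiently late rounds otherwise.

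\appendix
\subsection{Additional Notations}
The constants \eqref{eq:psi} satisfy \eqref{eq:psimin}, so we assume only \eqref{eq:psimin}. Fix a round $r$ and let $s=rI$. For $s\le t\le s+I$, put
\[
\bx_t=\sum_kp_k\bu^k_t,\qquad e_t=\E\|\bx_t-\bw^*\|^2,\qquad h_t=\sum_{j=s}^{t-1}\eta_j ,
\]
where the values at $t=s+I$ are taken before aggregation. Since $\bu^k_t-\bw_r=-\sum_{j=s}^{t-1}\eta_j\bg^k_j$, the triangle inequality in mean square gives
\begin{equation}\label{eq:move}
\E\|\bu^k_t-\bw_r\|^2\le G^2h_t^2 .
\end{equation}
Since $1/\eta_t=\max\{(t+\gamma)/\beta,\rho\}$, we also have
\begin{equation}\label{eq:steps}
2L\eta_t\le1,\qquad 0\le\frac1{\eta_{t+1}}-\frac1{\eta_t}\le\frac1\beta<\mu .
\end{equation}

\subsection{One Local Iteration}
\begin{lemma}\label{lem:step}
For $s\le t<s+I$, we have
$e_{t+1}\le(1-\mu\eta_t)e_t+\eta_t\psi_1+\eta_t^2\sigma^2+G^2h_t^2$.
\end{lemma}
\begin{proof}
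Drop the index $t$ from $\eta_t$, $\bx_t$, and $\by^k_t$, and let $\bz=\bx-\eta\sum_kp_k\nabla F_k(\by^k)$. The gradient noises are conditionally independent and centered, so $e_{t+1}\le\E\|\bz-\bw^*\|^2+\eta^2\sigma^2$.

In \eqref{eq:sandwich} with $\by=\by^k$, subtract the lower bound at $\bv=\bw^*$ from the upper bound at $\bv=\bz$, and average over $k$:
\[
0\le2\eta\big(F(\bz)-F(\bw^*)\big)\le2\langle\bx-\bz,\bz-\bw^*\rangle+\eta\sum_kp_k\big(L\|\bz-\by^k\|^2-\mu\|\by^k-\bw^*\|^2\big).
\]
The first term on the right equals $\|\bx-\bw^*\|^2-\|\bz-\bw^*\|^2-\|\bz-\bx\|^2$. Moreover, $2L\eta\le1$ gives $\eta L\|\bz-\by^k\|^2\le\|\bz-\bx\|^2+2\eta L\|\by^k-\bx\|^2$. The terms $\|\bz-\bx\|^2$ cancel, leaving
\begin{equation}\label{eq:z}
\|\bz-\bw^*\|^2\le\|\bx-\bw^*\|^2+\eta\sum_kp_k\big(2L\|\by^k-\bx\|^2-\mu\|\by^k-\bw^*\|^2\big).
\end{equation}
Let $V=\sum_kp_k\E\|\by^k-\bx\|^2$. Given the past, $\sum_kp_k\by^k$ has mean $\bx$. Hence
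\[
\sum_kp_k\E\|\by^k-\ba\|^2=\E\|\bx-\ba\|^2+V\qquad\text{for }\ba\in\{\bw^*,\bw_r\}.
\]
The choice $\ba=\bw^*$ turns \eqref{eq:z} into $\E\|\bz-\bw^*\|^2\le(1-\mu\eta)e_t+\eta(2L-\mu)V$. The choice $\ba=\bw_r$, with Lemma~\ref{lem:Q} and \eqref{eq:move}, gives $V\le d\,4^{-n}+G^2h_t^2$. The claim follows from \eqref{eq:psimin} and $0\le\eta(2L-\mu)\le1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Define
\[
B_t=\frac{\psi_1+\eta_t\psi_2}{\mu-1/\beta},\qquad U_t=B_t+R\prod_{j<t}(1-\mu\eta_j).
\]
We show by induction on $r$ that $\E\|\bw_r-\bw^*\|^2\le U_{rI}$. This implies \eqref{eq:main}, because $F(\bw)-F(\bw^*)\le\frac L2\|\bw-\bw^*\|^2$ and $\eta_{TI}\le\beta/(TI+\gamma)$. The case $r=0$ holds by the definition of $R$. By \eqref{eq:steps}, $\eta_{t+1}\ge(1-\eta_t/\beta)\eta_t$, and so
\begin{equation}\label{eq:super}
(1-\mu\eta_t)B_t+\eta_t(\psi_1+\eta_t\psi_2)=(1-\eta_t/\beta)B_t\le B_{t+1}.
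\end{equation}

Assume the claim for $r$, and consider the potential
\[
\Phi_t=e_t+\nu h_t^2,\qquad\text{so that}\qquad \Phi_s=\E\|\bw_r-\bw^*\|^2\le U_s .
\]
We treat sampling and uplink quantization as one unbiased operation, as in, e.g., \cite{Dieuleveut}. Given all the local runs, each of the $K$ messages in \eqref{eq:global} has mean $\bx_{s+I}-\bw_r$, and the variance of their sum is at most the sum of their variances.\footnote{With replacement, the messages are conditionally independent. Without replacement, two centered messages have conditional expected inner product $-\frac{1}{N(N-1)}\sum_k\|\bu^k_{s+I}-\bx_{s+I}\|^2\le0$.} By Lemma~\ref{lem:Q} and \eqref{eq:move}, each message has second moment at most $K\nu h_{s+I}^2$. Therefore,
\begin{equation}\label{eq:agg}
\E\|\bw_{r+1}-\bw^*\|^2\le\Phi_{s+I}.
\end{equation}

Suppose first that $\mu(I-1)\eta_s\le1/2$. For $s\le t<s+I$, \eqref{eq:steps} gives $\eta_s/\eta_t\le1+\mu(I-1)\eta_s\le3/2$. Since $h_t\le(I-1)\eta_s$, we get $\mu h_t\le\frac12$ and $h_t\le\frac32(I-1)\eta_t$. By Lemma~\ref{lem:step}, $h_{t+1}=h_t+\eta_t$, and \eqref{eq:psimin},
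\begin{align*}
\Phi_{t+1}-(1-\mu\eta_t)\Phi_t
&\le\eta_t\psi_1+\eta_t^2\sigma^2+G^2h_t^2+\nu\eta_t\big(\eta_t+(2+\mu h_t)h_t\big)\\
&\le\eta_t\psi_1+\eta_t^2\Big[\sigma^2+\tfrac94(I-1)^2G^2+\big(1+\tfrac{15}4(I-1)\big)\nu\Big]
\le\eta_t(\psi_1+\eta_t\psi_2).
\end{align*}
By \eqref{eq:super}, $\Phi_t\le U_t$ thus implies $\Phi_{t+1}\le U_{t+1}$. Hence $\Phi_{s+I}\le U_{s+I}$, and \eqref{eq:agg} gives the claim for $r+1$.

It remains to treat $\mu(I-1)\eta_s>1/2$, which can occur only if $\rho<2\mu(I-1)$. Then $I\ge2$, and \eqref{eq:steps} gives $1/\eta_{s+I}\le\mu(3I-2)\le4\mu(I-1)^2$. Thus $U_{s+I}\ge\eta_{s+I}\psi_2/\mu\ge G^2/\mu^2$. The error never exceeds this level, by the following argument from \cite{Rakhlin}. The vector $\by=Q_n(\bw_{r+1})$ has the distribution of every device's first evaluation point in round $r+1$. Jensen's inequality, strong convexity, and Assumption~\ref{as:1} then give
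\[
\mu^2\,\E\|\bw_{r+1}-\bw^*\|^2\le\mu^2\,\E\|\by-\bw^*\|^2\le\E\|\nabla F(\by)\|^2\le\sum_kp_k\E\|\nabla F_k(\by)\|^2\le G^2 .
\]
This completes the induction. \hfill$\square$

\end{document}
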